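# Accelerated Zeroth-Order Optimisation of Quadratics without Momentum, by Reusing Random Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

A zeroth-order method can update its iterate in place, one direction at a time, and remember nothing else about the objective. On strongly convex quadratics in dimension $d$ with condition number $\kappa$, the known worst-case guarantees for such methods are of order $d\kappa$ function evaluations. The methods that reach $d\sqrt\kappa$ on general quadratics store at least one more vector.

We show that reusing random directions can replace this vector. Suppose that the objective is a quadratic whose largest Hessian eigenvalue is at most $m\le\sqrt d$ times the average one, and draw $2d$ Gaussian directions once. For every $\gamma>0$ and all large $d$, we construct a fixed sequence of line searches and reflections which, with high probability, reduces the error by a constant factor in $\mathcal O(d\,m^{C}\kappa^{1/2+\gamma})$ evaluations. Here $C$ depends only on $\gamma$. The function value never increases. Already for $m=2$, the exponent $1/2$ is optimal for such sequences, and the same steps along fresh directions need $\Omega(d\kappa)$ evaluations. For all quadratics with $\kappa\le d^2$ and large $d$, we obtain $\mathcal O(d\kappa^{1-c})$ with a small absolute constant $c>0$. The constants are too large for practical use.

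**Keywords:** zeroth-order optimisation, acceleration, random directions, over-relaxation, memory

## Introduction

Ajalloeian (2019) proposed three ways of speeding up zeroth-order descent with material from earlier iterations: momentum, a window of old gradient estimates, and reuse of a population of random directions. The evidence for them was experimental. Momentum of a suitable form is known to reduce the complexity from $d\kappa$ to $d\sqrt\kappa$ (Nesterov and Spokoiny (2017)). The third proposal raises a different question. Old directions, unlike old estimates, contain no information about the objective. Can it help to reuse only the directions?

The question also concerns memory. Zeroth-order methods are attractive for large models because they can run in the space that holds the iterate (Malladi et al. (2023)). Acceleration as it is usually done gives up this property.

For quadratics we prove that reuse alone gives acceleration. Each of our steps evaluates the function at three points of a line. It then moves to the minimiser on that line, or to the other point with the current function value. The directions and the choice between the two moves are fixed in advance. The results, for large $d$, are as follows.

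- If the largest Hessian eigenvalue is at most $m\le\sqrt d$ times the average, then $\mathcal O(d\,m^{C}\kappa^{1/2+\gamma})$ steps reduce the error by a constant factor with high probability, where $C=C(\gamma)$ (Theorem 9).
- For $m=2$, every fixed sequence needs $\Omega(d\sqrt\kappa)$ steps, and fresh directions need $\Omega(d\kappa)$ (Theorem 1).
- On every quadratic with $\kappa\le d^2$, $\mathcal O(d\kappa^{1-c})$ steps halve the expected error (Corollary 11).

Chapter 1 defines the methods and proves the lower bounds. Chapter 2 reviews related work and proves the main theorem. Chapter 3 treats arbitrary quadratics, stochastic quadratics, and the local rate on non-quadratic functions. Appendix A collects auxiliary lemmas.

# Chapter 1. Zeroth-Order Methods without Memory

Section 1.1 introduces the function class and the steps. Section 1.2 shows what these steps cannot achieve.

## 1.1 Notations and definitions

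**Definition 1.** The class $\mathcal Q(\kappa,m)$ consists of the functions $f(x)=\frac12(x-x^*)^\top H(x-x^*)+f^*$ on $\mathbb R^d$ such that, for some $L>0$ and $\alpha=L/\kappa$,
$$\alpha I\preceq H\preceq LI,\qquad \operatorname{tr}H\ge dL/m .$$

For example, diagonally dominant Hessians with constant diagonal allow $m=2$.

**Definition 2.** The *step* with direction $u\neq0$ and relaxation $\omega\in[0,2]$ is
$$x^+=x-\frac{\omega}{2}\,\frac{f(x+u)-f(x-u)}{f(x+u)+f(x-u)-2f(x)}\,u. \tag{1.1}$$
We call it a *line search* if $\omega=1$ and a *reflection* if $\omega=2$.

Put $z=H^{1/2}(x-x^*)$ and $a=H^{1/2}u$. Then $f(x)-f^*=\frac12\|z\|^2$, and (1.1) becomes
$$z^+=\Big(I-\omega\frac{aa^\top}{a^\top a}\Big)z. \tag{1.2}$$
Every step is therefore non-expansive. We write $R_a$ for the matrix in (1.2) with $\omega=2$.

**Definition 3.** The *population* consists of independent vectors $u_1,\dots,u_{2d}\sim\mathcal N(0,I)$. A *schedule* is a deterministic list of tuples $(j,l,t,\omega)$ with $j\ne l$, $|t|\le1$ and $\omega\in\{1,2\}$. Each tuple prescribes a step with direction $u_j+tu_l$. A *pass* executes the list once.

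The population and the schedule are read-only data, independent of $f$. Everything learned about $f$ is carried by the iterate.

**Notation.** Norms are Euclidean or operator norms, and $\sigma_{\min}(A)=\min_{\|y\|=1}\|Ay\|$. If $E=\sum\sigma_lv_lw_l^\top$ is a singular value decomposition with all $\sigma_l>0$, then $\operatorname{pol}(E)=\sum v_lw_l^\top$ and $|E|=(E^\top E)^{1/2}$. The pseudoinverse is $E^+$. Maps between subspaces are extended by zero, and
$$K(E)=E-E^\top .$$
If $E$ maps a subspace into its orthogonal complement, then $\|K(E)\|=\|E\|$.

## 1.2 Limits of fresh and of fixed directions

**Theorem 1.** *Let $d\ge8$ be even. Suppose that $T$ steps with $\omega_t\in[0,2]$ halve the expected error for every $f\in\mathcal Q(\kappa,2)$ and every $x_0$.*

*(a) If the directions are independent standard Gaussians, and each $\omega_t$ is chosen before its direction is drawn, then $T\ge d\kappa/32$.*

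*(b) If the possibly random sequence of directions and relaxations is independent of $f$ and $x_0$, then $T\ge d\sqrt\kappa/32$.*

*Proof.* Let $H$ have eigenvalues $L$ and $\alpha$, each with multiplicity $d/2$. Let $P$ project onto the second eigenspace, and let $z_0$ be a unit vector in it. Halving the error requires $\mathbb E\langle z_0,z_T\rangle\le2^{-1/2}<3/4$.

If the orientation of $u$ relative to $H$ is uniform, then $\hat a=a/\|a\|$ satisfies
$$\mathbb E\|P\hat a\|^2\le\frac1\kappa\cdot\frac{d/2}{d/2-2}\le\frac2\kappa .$$

(a) By symmetry, $\mathbb E[\hat a\hat a^\top]z_0=pz_0$ with $p\le4/(d\kappa)$. Since $\|z_t\|\le1$, each step lowers $\mathbb E\langle z_0,z_t\rangle$ by at most $8/(d\kappa)$.

(b) Rotate $H$ uniformly at random and take $z_0$ uniform on the unit sphere of $\operatorname{ran}P$. Then $z_t=M_tz_0$, where $\|M_t\|\le1$ and $M_t$ does not depend on $z_0$. Averaged over $z_0$, one step lowers $\langle z_0,z_t\rangle$ by
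$$\frac{2\omega_t}{d}\,\hat a^\top M_tP\hat a\le\frac4d\|P\hat a\| .$$
The expectation of this is at most $8/(d\sqrt\kappa)$. ∎

# Chapter 2. Acceleration by Reusing a Population

A small part of the population is nearly orthogonal in the coordinates (1.2). Line searches quickly remove the error in its span $V$. Reflections conserve the error, and we use them to rotate the rest of the space into $V$.

A direction of low curvature can be coupled to $V$ with strength about $\kappa^{-1/2}$. If all rotation inside $V$ is cancelled, this coupling moves it into $V$ in time about $\sqrt\kappa$. In this way a part of the iterate plays the role of the momentum vector. The space $V$ is initially too small, so we enlarge it in $\mathcal O(1+\log m)$ stages whose costs telescope.

Section 2.2 builds rotations from reflections, and Section 2.3 gives the probabilistic estimates. Section 2.4 constructs one stage. Section 2.5 contains the main theorem.

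## 2.1 Related work

Line searches along fresh directions were analysed by Leventhal and Lewis (2010) for coordinates and by Stich et al. (2013) for isotropic directions. On quadratics the rate is $\mathcal O(\operatorname{tr}H/\alpha)$, which has order $d\kappa$ when $m$ is bounded. Oswald and Zhou (2017) studied over-relaxation under random orderings, and their bounds are also linear in the condition number.

Nesterov and Spokoiny (2017) and Lee and Sidford (2013) obtain square-root rates with a second vector. Dorn et al. (2026) prove that every randomised algorithm needs $\Omega(d\min\{d,\sqrt\kappa\})$ values on quadratics. Two recent methods with limited memory keep a finite history of estimates (Cai et al. (2026); Liang et al. (2026)), like the window of Ajalloeian (2019).

Acceleration without momentum is known in two settings. The first is gradient descent with long steps (Young (1953); Altschuler and Parrilo (2023)). Its direct zeroth-order implementation stores all $d$ partial derivatives before it moves. The second is over-relaxation under special structure: consistently ordered matrices (Young (1954)), two subspaces (Fält and Giselsson (2017)), and certain two-block least-squares problems (Peng and Yin (2024)). Over-relaxation serves a similar purpose in Monte Carlo methods (Adler (1981)). We know of no earlier $\mathcal O(d\kappa^{1-c})$ bound for predetermined steps (1.1) on general quadratics.

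Several of our tools are borrowed. High-order compositions are due to Suzuki (1990) and Yoshida (1990). Fourier combinations of conjugated generators come from pulse design (Pryor and Khaneja (2006)). Lemma 3 is an analogue of singular value transformation (Gilyén et al. (2019)). Lemma 4 uses the dyadic splitting of Oswald (1994) and the range-finding argument of Halko et al. (2011). Passing only constant accuracy between levels is familiar from recursive preconditioning (Spielman and Teng (2014)).

## 2.2 Rotations built from reflections

We normalise $\operatorname{tr}H=1$ and put $a_j=H^{1/2}u_j$. We fix a large multiple $r_0$ of 30, which will depend only on $\gamma$. Constants denoted by $C$ depend only on $r_0$ and may change from line to line.

Every construction below is a recipe for a list of steps. The recipe uses only the numerical parameters named in it, and never $H$ or the values of the population. Its length bound holds even when the hypotheses on $H$ fail.

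A *word in a subspace $S$* is a product of reflections $R_{a_j+ta_l}$ with $a_j,a_l\in S$. Such a word is orthogonal, fixes $S^\perp$ pointwise, and is inverted by reversing it.

**Definition 4.** A real skew-symmetric matrix $X$ with $\|X\|\le2$ is a *generator of cost $c$ in $S$* if there is a matrix function $\Phi$, holomorphic near the disc $|t|\le1$, such that on this disc
$$\Phi(0)=I,\qquad\Phi'(0)=X,\qquad\|\Phi(t)^{\pm1}\|\le e^{3|t|},$$
and for real $t$ the matrix $\Phi(t)$ is a word in $S$ of length at most $c$.

Such an $X$ vanishes on $S^\perp$ and has its range in $S$. By Lemma 15, words approximate $e^{tX}$ efficiently.

**Definition 5.** Fix $\Gamma\ge2$. A real skew-symmetric $X$ with $\|X\|\le3/2$ has *price $c$ in $S$* if, for all $\beta>0$ and $0<\delta\le1/2$, some generator in $S$ of cost at most $C_\beta(\Gamma/\delta)^\beta c$ lies within $\delta$ of $X$.

A generator of cost $c$ and norm at most $3/2$ has price $c$ with $C_\beta=1$. Each rule below changes the function $\beta\mapsto C_\beta$ in a way that depends only on $r_0$. We never chain more than $C$ rules before returning to generators. Hence $C_\beta$ depends only on $\beta$ and $r_0$, and constant factors in a price can be dropped.

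For $0<\theta\le1$, call a smooth $\psi:\mathbb R\to\mathbb C$ *$\theta$-admissible* if it is supported in $[-5,5]$, satisfies $\psi(-x)=\overline{\psi(x)}$, and
$$|\psi^{(q)}(x)|\le C_q(|x|+\theta)^{-q}\qquad(q\ge0),$$
with $C_q$ depending only on $q$ and $r_0$. On $[-2\pi,2\pi]$ we have $\psi(x)=\sum_j\hat\psi_je^{ijx/2}$ with real coefficients. Define
$$\psi_Z(X)=\sum_{j\in\mathbb Z}\hat\psi_j\,e^{jZ/2}Xe^{-jZ/2}. \tag{2.1}$$
For $\|Z\|\le3/2$, this multiplies the block of $X$ from the $i\mu$-eigenspace of $Z$ to the $i\lambda$-eigenspace by $\psi(\lambda-\mu)$.

**Lemma 2.** *Suppose that $Z$, $X$ and $X_1,X_2,\dots$ have price $c$ in $S$. Provided that the resulting matrix has norm at most $3/2$, the following hold in $S$.*

1. *A linear combination of at most $C$ of the $X_j$, with real coefficients bounded by $C$, has price $c$.*
2. *For $|t|\le2$, the matrix $e^{tZ}Xe^{-tZ}$ has price $c$.*
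3. *If $\psi$ is $\theta$-admissible and $\theta\ge1/\Gamma$, then $\psi_Z(X)$ has price $c/\theta$.*

*Proof.* For rule 1, let $w_j$ be the coefficients. Approximate each $X_j$ within $\delta/C$ by a generator with curve $\Phi_j$, and apply Lemma 14 to $\prod_j\Phi_j(w_jt)$.

For rule 2, Lemma 15 gives a word $W$ within $\delta/C$ of $e^{tZ}$. Conjugate by $W$ the curve of a generator that approximates $X$.

For rule 3, integration by parts gives
$$|\hat\psi_j|\le \frac{C\log(2/\theta)}{1+|j|},\qquad|\hat\psi_j|\le C_q\theta^{1-q}|j|^{-q}\quad(q\ge2,\ j\neq0).$$
Let $\beta\le1$. Truncating (2.1) at $|j|\le N=\lceil C_\beta\theta^{-1}\delta^{-\beta}\rceil$ causes an error of at most $\delta/2$. Moreover $\nu=1+\sum_{|j|\le N}|\hat\psi_j|\le C\log^2(2N)$.

Put $\delta'=\delta/(CN\nu)$. Take a generator $X'$ within $\delta'$ of $X$, with curve $\Phi$, and a word $W$ within $\delta'$ of $e^{Z/2}$. The cost of $X'$ and the length of $W$ are at most $c'=C_\beta(\Gamma/\delta')^{2\beta}c$. Consider
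$$\Psi(t)=\prod_{j=-N}^{N}W^j\,\Phi(\hat\psi_jt)\,W^{-j}.$$
Its derivative at zero is within $\delta$ of $\psi_Z(X)$, and $\|\Psi(t)^{\pm1}\|\le e^3$ for $|t|\le1/\nu$. Neighbouring powers of $W$ cancel, so its length is at most $CNc'$. Lemma 14 gives a generator of cost
$$C\nu^2Nc'\le C_\beta(\Gamma/\delta)^{C\beta}c/\theta .$$
Since $\beta$ is arbitrary, this proves the rule. ∎

**Lemma 3.** *Let $S_0,S_1,S_2$ be mutually orthogonal, and let $F:S_2\to S_0$ and $E:S_0\to S_1$. Suppose that $K(E)$ and $K(F)$ have price $c$ in $S$, and that the non-zero singular values of $E$ are at least $\theta\in[1/\Gamma,1]$. Then $K(MF)$ has price $c/\theta$ in $S$ for each*
$$M\in\{\operatorname{pol}(E),\ \theta(E^+)^\top,\ \theta|E|^+\}.$$

*Proof.* The matrix $Z=K(E)$ vanishes on $S_2$, so $e^{tZ}K(F)e^{-tZ}=K(e^{tZ}F)$. If $Ew=\sigma v$ is a singular pair, then $e^{tZ}w=\cos(t\sigma)w+\sin(t\sigma)v$. Hence $\psi_Z(K(F))=K(MF)$, where
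$$Mw=\operatorname{Re}\psi(\sigma)\,w+\operatorname{Im}\psi(\sigma)\,v$$
and $M$ acts as $\psi(0)$ on $S_0\cap\ker E$.

Let $\chi$ be an even $\theta$-admissible cut-off that equals 1 for $\theta\le|x|\le2$ and vanishes for $|x|\le\theta/2$. The three matrices correspond to the admissible functions $i\operatorname{sign}(x)\chi(x)$, $i\theta\chi(x)/x$ and $\theta\chi(x)/|x|$. In each case $\|M\|\le1$, so rule 3 applies. ∎

## 2.3 Properties of the Gaussian population

Let $f\in\mathcal Q(\kappa,m)$ with $1\le m\le\sqrt d$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$, and put $\tau(j)=\sum_{i>j}\lambda_i$. Our normalisation gives $\lambda_1\le m/d$ and $\lambda_d\ge1/(d\kappa)$.

Let $\eta_0\le1/10$ be a small positive constant, fixed in Lemma 6. We use the following parameters:

- $\ell$ is the least integer with $2^\ell\ge m/\eta_0^3$;
- $s_0$ is the least even integer that is at least $0.35d/(r_02^\ell)$, and $s_j=2^js_0$ for $j\le\ell$;
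- $\mathcal R=\{r_0,r_0+3,\dots,1.1r_0\}$.

For large $d$ and all $r\in\mathcal R$,
$$s_0\ge\sqrt d/C,\qquad0.7d\le2rs_\ell\le0.8d,\qquad(2r+3)s_\ell\le0.9d. \tag{2.2}$$

Given a size $s$, the *chunks* are the matrices $A_i=[a_{(i-1)s+1},\dots,a_{is}]$ with $is\le2d$. We write $V_k=\operatorname{span}(a_1,\dots,a_k)$ and $\Pi_k$ for the orthogonal projector onto $V_k$. Almost surely, any $d$ of the $a_j$ are linearly independent.

Call an ordered list of vectors *regular* if its Gram matrix $G$ and the strictly lower triangular part $G_<$ satisfy $\|G-I\|\le\eta_0$ and $\|G_<\|\le\eta_0$. Initial segments of a regular list are regular.

**Lemma 4.** *For large $d$, the following event $\mathcal E$ has probability at least $1-e^{-d^{1/3}}$.*

*(P1) For chunk size $s_0$, the lists $[A_1,\dots,A_{2r},A_i]$ with $r\in\mathcal R$ and $i>2r$ are regular. So are the lists that interleave the columns of $A_1$ and $A_i$ for $i\ge2$.*

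*(P2) Let $s=s_j$, $3\le n\le5r_0$, $k=ns$ and $k+3s\le0.9d$. For all distinct $i,i'>n$,*
$$\|(I-\Pi_k)A_i\|^2\le C\tau^+,\qquad\sigma_{\min}([A_1,\dots,A_n,A_i,A_{i'}])^2\ge\tau^-/C, \tag{2.3}$$
*where $\tau^+=\tau(k-2s)$ and $\tau^-=\tau(k+3s)$.*

*(P3) $\sum_{j\le1.3d}a_ja_j^\top\succeq I/(C\kappa)$.*

*Proof.* We work in an eigenbasis of $H$ and use Lemma 16 throughout.

(P1) Take $t=d^{1/5}$. Each list has $h\le d/2^\ell$ vectors. The Gram matrix of any fixed $h'$ of them is within $3(\sqrt{h'}+1+t)\sqrt{m/d}$ of the identity, except with probability $2e^{-t^2/2}$.

Halve the list recursively. Then $G_<$ is a sum of block-diagonal matrices, one for each depth. The blocks at a given depth are off-diagonal corners of the Gram matrices of the parts. Summing over depths bounds $\|G_<\|$ by an absolute constant times
$$\sqrt{hm/d}+d^{-1/20}\log d\le\eta_0^{3/2}+d^{-1/20}\log d .$$
This gives regularity when $\eta_0$ is small and $d$ is large.

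(P2) Take $t=\sqrt s/C$. For the upper bound, let $U=[u_1,\dots,u_k]$ and let $U'$ hold the directions of chunk $i$. Put $p=k-s$. Subscripts 1 and 2 denote the first $p$ rows and the remaining rows, and $H_2$ is the corresponding block of $H$.

We have $\sigma_{\min}(U_1^\top)\ge\sqrt s/C$ and $\|U_1'\|\le C\sqrt s$. Thus $Y=U_1^+U_1'$ has norm at most $C$, and the first $p$ rows of $U'-UY$ vanish. Therefore
$$\|(I-\Pi_k)A_i\|\le\|H^{1/2}(U'-UY)\|\le C\|H_2^{1/2}[U_2,U_2']\|\le C\sqrt{\tau(p)+s\lambda_{p+1}}\le C\sqrt{\tau(k-2s)}.$$

For the lower bound, the matrix has $k+2s$ columns, and we put $p=k+3s$. Its first $p$ rows give $\sigma_{\min}\ge\sqrt{s\lambda_p}/C$. Its other rows give $\sigma_{\min}\ge\sqrt{\tau(p)}-C\sqrt{s\lambda_p}$. Together these imply $\sqrt{\tau(p)}\le C\sigma_{\min}$.

(P3) With $t=\sqrt d/C$ we get $\sum_{j\le1.3d}u_ju_j^\top\succeq(d/C)I$. Now use $\lambda_d\ge1/(d\kappa)$.

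We used polynomially many events, each failing with probability at most $2e^{-d^{2/5}/2}$. A union bound completes the proof. ∎

## 2.4 Frames

Throughout this section we assume $\mathcal E$ and consider only pairs $(n,s)$ as in (P2).

**Definition 6.** Put $V=V_{ns}$. An *$(n,s)$-frame* assigns to each chunk $A_i$ a $d\times s$ matrix $Q_i$ with orthonormal columns, such that:

- the ranges of $Q_1,\dots,Q_n$ form an orthogonal decomposition of $V$;
- for $i>n$, the range of $Q_i$ is that of $(I-\Pi_{ns})A_i$.

Its *links* are the matrices $K(Q_iQ_1^\top)$ for $i\ge2$. The frame has *price $c$* if each link has price $c$ in $V+\operatorname{ran}A_i$.

For $2\le b\le n$, the rotation $e^{\frac\pi2K(Q_bQ_1^\top)}$ sends $Q_1$ to $Q_b$ and fixes all vectors orthogonal to both. We call conjugation by it, or by its inverse, a *swap*. By rule 2, the matrices $K(Q_iQ_b^\top)$ with $b\le n$ and $i\ne b$ have the same price as the links.

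**Definition 7.** Let $s$ be even. A *rough frame of cost $c$* is a frame together with the following generators of cost $c$:

- for each $i\ge2$, a generator $X_i$ in $V+\operatorname{ran}A_i$ within $\eta$ of $K(Q_iQ_1^\top)$;
- a generator $Y$ in $V$ within $\eta$ of $Q_1JQ_1^\top$, for some skew-symmetric orthogonal matrix $J$.

The accuracy $\eta$ is only a constant, but the supporting subspaces are exact. The next lemma uses this to stop errors from accumulating across stages.

**Lemma 5.** *If $\eta>0$ is small enough in terms of $r_0$, a rough $(n,s)$-frame of cost $c$ yields a possibly different $(n,s)$-frame of price $c$.*

*Proof.* Put $U_1=I$ and $U_b=e^{\frac\pi2X_b}$ for $2\le b\le n$. The matrix
$$Z=\sum_{b=1}^n5^{-b}\,U_bYU_b^{-1}$$
has price $c$ in $V$ and is within $C\eta$ of $\sum_b5^{-b}Q_bJQ_b^\top$.

By perturbation of separated eigenvalues, $V$ is an orthogonal sum of $Z$-invariant subspaces $S_1,\dots,S_n$ of dimension $s$. The eigenvalues on $S_b$ are within $C\eta$ of $\pm i5^{-b}$, and the projector $P_b$ onto $S_b$ is within $C\eta$ of $Q_bQ_b^\top$. Let $P_0$ project onto $V^\perp$, where $Z$ vanishes.

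Put $\nu_0=0$ and $\nu_b=5^{-b}$. For $b\ne b'$, the set $\{\pm\nu_b\pm\nu_{b'}\}$ is at distance at least $5^{-n}$ from the set of any other unordered pair, including pairs of equal indices. This follows from uniqueness of base-5 expansions with digits $-2,\dots,2$. For small $\eta$, a fixed even bump function $\psi$ therefore gives
$$\psi_Z(X)=K(P_{b'}XP_b)$$
for every skew-symmetric $X$. This function is 1-admissible.

For $i>n$, put $S_i=\operatorname{ran}Q_i$. For $i\ge2$ and $b\le n$ with $b\neq i$, apply the filter to $U_bX_iU_b^{-1}$, taking $b'=i$ if $i\le n$ and $b'=0$ otherwise. In the second case the input is supported in $V\oplus S_i$, so the filtered block maps into $S_i$.

We obtain maps $E_{ib}:S_b\to S_i$ within $C\eta$ of $Q_iQ_b^\top$, such that $K(E_{ib})$ has price $c$ in $V+\operatorname{ran}A_i$. They are bijections with singular values in $[1/2,3/2]$.

It remains to make them isometries. We use Lemma 3 three times with $\theta=1/2$.

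1. The pair $E=E_{32}$, $F=E_{21}$ gives $K(E')$, where $E'=\operatorname{pol}(E_{32})E_{21}:S_1\to S_3$. Note that $|E'|=|E_{21}|$.
2. The pair $E=E'$, $F=E_{21}^\top$ gives $K(\frac12|E_{21}|^+E_{21}^\top)=-\frac12K(F_2)$, where $F_2=\operatorname{pol}(E_{21})$. Rule 1 gives $K(F_2)$.
3. For $i\ge3$, the pair $E=E_{i2}$, $F=F_2$ gives $K(F_i)$, where $F_i=\operatorname{pol}(E_{i2})F_2$.

Each $F_i$ is an isometry from $S_1$ onto $S_i$. Let $Q_1'$ be an orthonormal basis of $S_1$ and put $Q_i'=F_iQ_1'$. This is the required frame. ∎

We fix such an $\eta$ and construct the first frame.

**Lemma 6.** *If $\eta_0$ is small enough in terms of $r_0$, then for each $r\in\mathcal R$ there is a rough $(2r,s_0)$-frame of cost $Cs_0$.*

*Proof.* Put $n=2r$. Define $[Q_1,\dots,Q_n]=\operatorname{pol}([A_1,\dots,A_n])$, and $Q_i=\operatorname{pol}((I-\Pi_{ns_0})A_i)$ for $i>n$. By (P1), $\|Q_i-A_i\|\le C\eta_0$.

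For $X_i$, let $(p_l,q_l)$ run over corresponding columns of $A_1$ and $A_i$. For $Y$, let it run over the disjoint consecutive pairs of columns of $A_1$. Consider
$$\Phi(t)=\prod_lR_{p_l+tq_l/2}\,R_{p_l},\qquad\Phi'(0)=\sum_l\frac{q_lp_l^\top-p_lq_l^\top}{\|p_l\|^2},$$
with larger indices on the left. The derivative is within $C\eta_0\le\eta$ of its target.

Formula (1.2), with the bilinear transpose, extends each factor holomorphically to $|t|\le1$, since its denominator has modulus at least $1/2$ there. The factor has the form $I+B_lN_l(t)B_l^\top$, where $B_l=[p_l,q_l]$ and $\|N_l(t)\|\le C|t|$.

Let $B=[B_1,B_2,\dots]$ and $N=\operatorname{diag}(N_l)$. Let $G'$ be the strictly block-lower-triangular part of $B^\top B$. Expanding the product gives
$$\Phi(t)=I+BN(I-G'N)^{-1}B^\top .$$
By (P1), $\|B\|\le2$ and $\|G'\|\le2\eta_0$. Thus $\|\Phi(t)-I\|\le1/2$ for $|t|\le1/C$, and Lemma 14 applies. ∎

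For $V\subset V'$, a *transfer from $V$ to $V'$* is a matrix $K(P)$, where $P$ is an isometry from a subspace of $V$ onto $V'\cap V^\perp$. Its price is measured in $V'$. Below, $C_1\ge10$ is a sufficiently large constant and $\theta,\zeta\in[1/\Gamma,1/2]$.

**Lemma 7.** *Let an $(n,s)$-frame have price $c$, and let (2.3) hold for $(n,s)$ with numbers $\tau^\pm$.*

*(a) Let $n<n'\le2n-2$, and let (2.3) hold for $(n',s)$ with numbers $\tilde\tau^\pm$. Suppose that*
$$C_1\theta\le\sqrt{\tilde\tau^-/\tau^+},\qquad C_1\zeta\le\theta\sqrt{\tau^-/\tilde\tau^+}. \tag{2.4}$$
*Then there is an $(n',s)$-frame of price $c/(\theta\zeta)$, and a transfer from $V_{ns}$ to $V_{n's}$ of price $c/\theta$.*

*(b) If $1.3d\le(2n-1)s\le2d$ and $C_1\theta\le(\kappa\tau^+)^{-1/2}$, there is a transfer from $V_{ns}$ to $\mathbb R^d$ of price $c/\theta$.*

*Proof.* For $i>n$, write $(I-\Pi_{ns})A_i=Q_iN_i$. Projecting some columns of a matrix away from the span of the others cannot give a smaller $\sigma_{\min}$ than that of the whole matrix. So (2.3) places the singular values of $N_i$ in $[\sqrt{\tau^-/C},\sqrt{C\tau^+}]$.

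(a) For $i>n'$, define
$$B=n^{-1/2}\sum_{b=1}^{n'-n}Q_{n+b}Q_{2+b}^\top,\qquad B_i=B+n^{-1/2}Q_iQ_2^\top .$$
These map $\operatorname{ran}[Q_2,\dots,Q_n]$ into $V_{ns}^\perp$ and have norm at most 1. By rule 1, $K(B)$ and $K(B_i)$ have price $c$. The same projection argument gives
$$\sigma_{\min}([Q_{n+1},\dots,Q_{n'},Q_i])\ge\sqrt{\tilde\tau^-/\tau^+}\big/C .$$
The non-zero singular values of $B$ and $B_i$ are therefore at least $\theta$.

*Inner links.* Lemma 3 with $F=Q_bQ_1^\top$ shows that $K(\operatorname{pol}(B)Q_bQ_1^\top)$ has price $c/\theta$ for $2\le b\le n$. Keep $Q_1,\dots,Q_n$ and put $Q'_{n+b}=\operatorname{pol}(B)Q_{2+b}$. This gives an orthogonal decomposition of $V_{n's}$ and its links. Swapping and summing gives the transfer
$$K(\operatorname{pol}B)=\sum_{b=2}^nK(\operatorname{pol}(B)Q_bQ_b^\top). \tag{2.5}$$
All of this takes place in $V_{n's}$.

*Outer links.* Let $i>n'$ and $D_i=\theta(B_i^+)^\top Q_2$. By Lemma 3, $K(D_iQ_1^\top)$ has price $c/\theta$. Up to the factor $\theta\sqrt n$, the matrix $D_i$ is the last block of the basis dual to $[Q_{n+1},\dots,Q_{n'},Q_i]$. Hence
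$$D_i=\theta\sqrt n\,\hat Q(\hat Q^\top\hat Q)^{-1},\qquad\hat Q=(I-\Pi_{n's})Q_i=(I-\Pi_{n's})A_iN_i^{-1}.$$
So $D_i$ has the range required by Definition 6. Since $\|\hat Q\|\le C\sqrt{\tilde\tau^+/\tau^-}$, condition (2.4) gives $\sigma_{\min}(D_i)\ge\zeta$.

Put $Q_i'=\operatorname{pol}(D_i)$. Lemma 3 with $E=D_iQ_1^\top$ and $F=Q_1Q_2^\top$ gives $K(Q_i'Q_2^\top)$ at price $c/(\theta\zeta)$. A swap turns it into the link. Only directions in $V_{n's}+\operatorname{ran}A_i$ were used.

(b) Take $B=n^{-1/2}\sum_{b=1}^{n-1}Q_{n+b}Q_{1+b}^\top$. By (P3) and the upper bound on $N_i$,
$$nBB^\top=\sum_{i=n+1}^{2n-1}Q_iQ_i^\top\succeq\frac{I-\Pi_{ns}}{C\kappa\tau^+}.$$
Thus $B$ maps onto $V_{ns}^\perp$, with non-zero singular values at least $\theta$. The argument leading to (2.5) applies unchanged. ∎

**Lemma 8.** *Let a $(2n,s)$-frame have price $c$, and let (2.3) hold for it with numbers $\tau^\pm$. If $C_1\zeta\le\sqrt{\tau^-/\tau^+}$, there is an $(n,2s)$-frame $(Q_i')$ of price $c/\zeta$. Moreover, $Q_1'JQ_1'^\top$ has price $c$ in $V_{2ns}$ for some skew-symmetric orthogonal $J$.*

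*Proof.* For $b\le n$, put $Q_b'=[Q_{2b-1},Q_{2b}]$. The inner links are $K(Q_{2b-1}Q_1^\top)+K(Q_{2b}Q_2^\top)$. The matrix $K(Q_2Q_1^\top)$ has the form $Q_1'JQ_1'^\top$.

For $i>n$, let $B=2^{-1/2}(Q_{2i-1}Q_3^\top+Q_{2i}Q_4^\top)$. As in Lemma 7, its non-zero singular values are at least $\sqrt{\tau^-/\tau^+}/C\ge\zeta$. Put $Q_i'=\operatorname{pol}(B)Q_2'$ and apply Lemma 3 with $E=B$ and $F=Q_2'Q_1'^\top$. ∎

## 2.5 Proof for strongly convex quadratics

**Theorem 9.** *For every $\gamma>0$ there are constants $C$ and $d_0$ with the following property. For all $d\ge d_0$, $\kappa\ge1$ and $1\le m\le\sqrt d$, there is a schedule that depends only on $(\gamma,d,\kappa,m)$ and has length*
$$T\le C\,d\,m^C\kappa^{1/2+\gamma}.$$
*For each $f\in\mathcal Q(\kappa,m)$, with probability at least $1-e^{-d^{1/3}}$ over the population, one pass satisfies*
$$f(x_T)-f^*\le\tfrac14\big(f(x_0)-f^*\big)\qquad\text{for all }x_0\in\mathbb R^d .$$

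*Proof.* Assume $\mathcal E$. We first let a few integer parameters depend on the spectrum of $H$, and remove this dependence in the last step.

*Step 1: choosing the levels.* For $r\in\mathcal R$, define $k_0<k_1<\dots<k_{2\ell}$ by $k_{2j}=2rs_j$ and $k_{2j+1}=3rs_j$. With $j=\lfloor h/2\rfloor$, put
$$\tau_h^+=\tau(k_h-2s_j),\qquad\tau_h^-=\tau(k_h+3s_j),\qquad\rho_h=\tau_h^+/\tau_h^- .$$
As $r$ and $h$ vary, the intervals $[k_h-2s_j,k_h+3s_j]$ are pairwise disjoint and lie in $[0,0.9d]$. Since $\tau$ is decreasing, the product of all the ratios is at most $\tau(0)/\tau(\lfloor0.9d\rfloor)\le10\kappa$. We can therefore fix $r\in\mathcal R$ with
$$\varrho:=\prod_{h=0}^{2\ell}\rho_h\le(10\kappa)^{30/r_0}.$$

Put $\tau^-_{2\ell+1}=1/\kappa$. Let $\theta_h$ for $h\le2\ell$, and then $\zeta_h$ for $h<2\ell$, be the largest powers of $1/2$ with
$$C_1\theta_h\le\sqrt{\tau^-_{h+1}/\tau_h^+},\qquad C_1\zeta_h\le\theta_h\sqrt{\tau_h^-/\tau^+_{h+1}} .$$
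They are at most $1/2$, and
$$C_1^4\rho_h\rho_{h+1}\le\zeta_h^{-2}\le C\rho_h\rho_{h+1}.$$
The product of the $\theta_h^{-2}$ telescopes to at most $C^{\ell+1}\kappa\varrho$. Hence
$$\prod_h\theta_h^{-1}\prod_h\zeta_h^{-1}\le\Lambda:=C^{\ell+1}\kappa^{1/2+45/r_0}. \tag{2.6}$$

*Step 2: the stages.* Fix $\beta=1/r_0$. Lemma 6 gives a rough $(2r,s_0)$-frame of cost $c_0\le Cd$. Suppose that $j<\ell$ and that we have a rough $(2r,s_j)$-frame of cost $c_j$. Use Definition 5 with
$$\Gamma=\Gamma_j=(\theta_{2j}\zeta_{2j}\theta_{2j+1}\zeta_{2j+1})^{-1}.$$
Apply Lemma 5. Extend to $(3r,s_j)$ and then to $(4r,s_j)$ by Lemma 7(a). Finally apply Lemma 8 with $\zeta=\zeta_{2j+1}$. These applications are valid because, by monotonicity of $\tau$, (2.3) holds for $(4r,s_j)$ with the numbers $\tau^\pm_{2j+2}$.

The result is a $(2r,s_{j+1})$-frame of price $\Gamma_jc_j$. Taking $\delta=\eta$ in Definition 5 gives a rough frame of cost
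$$c_{j+1}=C\,\Gamma_j^{1+\beta}c_j. \tag{2.7}$$
Every stage starts from generators, so the constant in (2.7) is the same at every stage.

At $j=\ell$, apply Lemma 5 and Lemma 7(b) with $\Gamma_\ell=1/\theta_{2\ell}$, which (2.2) permits. Define $c_{\ell+1}$ by (2.7). Then (2.6) gives $c_{\ell+1}\le C^{\ell+1}d\Lambda^{1+\beta}$.

Put $k_{2\ell+1}=d$. For each $h\le2\ell$ we have obtained a transfer $K(P_h)$ from $V_{k_h}$ to $V_{k_{h+1}}$. By Lemma 15, there is a word $W_h$ in $V_{k_{h+1}}$, of length at most $Cc_{\ell+1}$, within $1/10$ of $e^{\frac\pi2K(P_h)}$.

*Step 3: removing the error.* The rotation $e^{\frac\pi2K(P_h)}$ maps a subspace of $V_{k_h}$ onto $V_{k_{h+1}}\cap V_{k_h}^\perp$. Both it and $W_h$ preserve $V_{k_{h+1}}$. Consequently
$$\Pi_{k_h}+W_h\Pi_{k_h}W_h^\top\succeq\tfrac12\Pi_{k_{h+1}}.$$
Let $W$ range over the $M=2^{2\ell+1}$ products $W_{2\ell}^{e_{2\ell}}\cdots W_0^{e_0}$ with $e_h\in\{0,1\}$. Induction gives $\sum_WW\Pi_{k_0}W^\top\succeq I/M$. By Lemma 17,
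$$\Big\|\prod_WW(I-\Pi_{k_0})W^{-1}\Big\|\le1-\tfrac12M^{-3}. \tag{2.8}$$

Let $A=[a_1,\dots,a_{k_0}]$, let $G=A^\top A$, and let $D$ be the diagonal of $G$. One sweep of line searches along these columns fixes $V_{k_0}^\perp$. It sends $Ay$ to $-A(D+G_<)^{-1}G_<^\top y$, so by (P1) it has norm at most $1/2$ on $V_{k_0}$. Thus $q$ sweeps approximate $I-\Pi_{k_0}$ within $2^{-q}$.

Substitute $q=4\log_2M+2$ sweeps for each projector in (2.8). The product then has norm at most $1-\frac14M^{-3}$. Repeating it $4M^3$ times gives a schedule whose matrix has norm at most $1/2$. Its length is at most $C^{\ell+1}d\Lambda^{1+\beta}$.

*Step 4: removing the dependence on $H$.* This schedule depends on $H$ only through $r$ and the $4\ell+1$ positive integers $\log_2(1/\theta_h)$ and $\log_2(1/\zeta_h)$. By (2.6), their sum is at most $\log_2\Lambda$. The number of possible choices is at most
$$|\mathcal R|\,\Lambda^\beta\Big(\sum_{e\ge1}2^{-\beta e}\Big)^{4\ell+1}\le C^{\ell+1}\Lambda^\beta .$$
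Concatenate the schedules of all choices. Each obeys the same length bound, and each is non-expansive by (1.2). One of them has norm at most $1/2$, so the concatenation does too.

The total length is at most $C^{\ell+1}d\Lambda^{1+2\beta}$, and $2^\ell\le Cm$. It remains to choose $r_0$ with $(\frac12+\frac{45}{r_0})(1+\frac2{r_0})\le\frac12+\gamma$. ∎

**Remark 10.** The guarantee holds for all starting points at once, so the same population can be used in every pass. For bounded $m$, relative accuracy $\epsilon$ costs
$$\mathcal O\big(d\,\kappa^{1/2+\gamma}\log(1/\epsilon)\big)$$
function evaluations. The method does not hide data in low-order digits of the iterate. By (1.2), perturbations $e_t$ of the iterates change the output by at most $\sum_t\|H^{1/2}e_t\|$ in the same norm.

# Chapter 3. Variants of the Accelerated Method

We now relax, in turn, the trace assumption, the exactness of the oracle, and the quadratic form of the objective.

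## 3.1 Arbitrary quadratics

**Corollary 11.** *There is an absolute constant $c>0$ such that the following holds for all large $d$ and $1\le\kappa\le d^2$. Some random sequence of $\mathcal O(d\kappa^{1-c})$ line searches and reflections, independent of the objective, halves the expected error on every strongly convex quadratic with condition number at most $\kappa$.*

*Proof.* Let $C\ge1$ be the constant of Theorem 9 for $\gamma=1/4$. Put $c=1/(8C)$ and $m=\kappa^c\le\sqrt d$. Run one pass, of length $\mathcal O(d\kappa^{7/8})$, and then $\lceil3d\kappa/m\rceil$ line searches along fresh Gaussian directions. Neither part increases the error.

Let $L=\|H\|$. If $\operatorname{tr}H\ge dL/m$, the pass suffices. Otherwise, the Cauchy–Schwarz inequality shows that each fresh line search lowers $\|z\|^2$ in expectation by
$$\mathbb E\frac{\langle a,z\rangle^2}{\|a\|^2}\ge\frac{(\mathbb E|\langle a,z\rangle|)^2}{\mathbb E\|a\|^2}=\frac2\pi\,\frac{z^\top Hz}{\operatorname{tr}H}\ge\frac{2m}{\pi d\kappa}\|z\|^2 .$$
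In that case the second part suffices. ∎

## 3.2 The stochastic case under bounded variance

Let $f$ be an average of quadratics $f_i$. As in Ajalloeian (2019), assume that $\mathbb E_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$. We apply each step (1.1) to the average of a fresh batch of independent samples.

**Corollary 12.** *Under this assumption and those of Theorem 9, let $\Delta\ge f(x_0)-f^*$ and $0<\epsilon\le\Delta/2$. With suitable batch sizes, repeated passes achieve $\mathbb E[f(x)-f^*\mid\mathcal E]\le\epsilon$ using at most*
$$C\,m^C\kappa^\gamma\Big(d\sqrt\kappa\log\frac\Delta\epsilon+\frac{d\sigma^2}{\alpha\epsilon}\Big)$$
*component evaluations, where $C$ depends only on $\gamma$.*

*Proof.* The variance bound forces all components to have the same Hessian. The gradient noise is thus independent of $x$, with a covariance $\Sigma$ of trace at most $\sigma^2$. With batch size $b$, a step along $u$ adds to (1.2) a centred vector of second moment at most $4u^\top\Sigma u/(b\,u^\top Hu)$. Given the population, these vectors are independent.

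Use the schedule for $\gamma/2$, of length $T$. Each of its directions satisfies $\mathbb E\,u^\top\Sigma u\le2\sigma^2$. On $\mathcal E$, property (P1) gives $u^\top Hu\ge\frac12\operatorname{tr}H$. Since $\mathbb P(\mathcal E)\ge1/2$ and the steps are non-expansive, one pass gives
$$\mathbb E[\|z_T\|^2\mid\mathcal E]\le\tfrac14\mathbb E[\|z_0\|^2\mid\mathcal E]+\frac vb,\qquad v=\frac{32\,Tm\sigma^2}{dL}.$$
Run $P=\lceil\log_4(2\Delta/\epsilon)\rceil$ passes, with batch size $\max\{1,\lceil2^{p-P+1}v/\epsilon\rceil\}$ in pass $p$. The final second moment is at most $2\epsilon$, and the cost is at most $3T(P+4v/\epsilon)$. Substituting the bound on $T$ and $L=\kappa\alpha$ gives the claim. ∎

For bounded $m$, the noise term matches that of Theorem 7 in Ajalloeian (2019) up to $\kappa^\gamma$. On these quadratics the initial phase is shortened from order $d\kappa$ to $d\kappa^{1/2+\gamma}$, and no average of the iterates is stored.

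## 3.3 Non-quadratic functions

For a general strongly convex function, let a line search move to the exact minimiser on its line. Let a reflection move to the other point of the line with the same value, and stay put if there is none. The next statement counts these one-dimensional solves.

**Corollary 13.** *Let $f$ be strongly convex and twice continuously differentiable. Suppose that its second-order Taylor polynomial at $x^*$ satisfies the assumptions of Theorem 9. Begin each pass with line searches along $u_1,\dots,u_d$. On $\mathcal E$, the iterates converge to $x^*$ from every starting point, and every sufficiently late pass divides the error by at least 3.*

*Proof.* No step increases $f$. The initial sweep is a continuous map that strictly decreases $f$ away from $x^*$. Compactness of the level sets gives convergence.

Put $\phi(t)=f(x+tu)$ and $H=\nabla^2f(x^*)$. The step length solves $\phi'(t)=0$ for a line search and $\int_0^1\phi'(yt)\,dy=0$ for a reflection. By strong convexity, $t=\mathcal O(\|x-x^*\|)$ near $x^*$. Expanding the gradient gives
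$$t=-\omega\,\frac{u^\top H(x-x^*)}{u^\top Hu}+o(\|x-x^*\|).$$
A pass has finitely many steps, so it agrees with the pass on the Taylor polynomial up to $o(\|x-x^*\|)$. Its error ratio is therefore at most $1/4+o(1)$. ∎

## 3.4 Discussion

The construction is not a practical algorithm. The frequency gaps in Lemma 5 are exponentially small in $1/\gamma$, so the constants are very large and the exponent $c$ in Corollary 11 is small. The population must also be available for rereading. In-place implementations regenerate directions from a seed, whereas our proof assumes truly Gaussian vectors.

We do not improve on the query complexity of methods with momentum, or on the factor $d$. The improvement is within the class of methods that keep only their iterate. For fixed $m\ge2$, Theorems 1 and 9 determine the best exponent of $\kappa$ for predetermined steps (1.1). It is $1$ with fresh Gaussian directions and $1/2$ when directions may be reused.

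# Conclusion and future work

On quadratics whose average curvature is comparable to their largest curvature, a fixed order of line searches and reflections along one Gaussian population attains the accelerated rate up to a factor $\kappa^\gamma$. It stores no gradient estimate and never increases the objective. In large dimension, the same construction gives a polynomial speed-up on all quadratics with $\kappa\le d^2$.

Three questions remain open. The first is whether the factor $m^C$ can be removed; it comes from a constant loss at each doubling of $V$. The second is whether a global accelerated rate is possible for non-quadratic convex functions, where we have only a local result. The third is whether a short and simple schedule can capture a useful part of the gain.

# Appendix A. Useful lemmas

**Lemma 14.** *Let $\nu\ge1$. Let $\Phi$ be holomorphic near $|t|\le1/\nu$, with $\Phi(0)=I$, $\|\Phi'(0)\|\le2$ and $\|\Phi^{\pm1}\|\le e^3$ on that disc. If its values at real $t$ are words in $S$ of length at most $c$, then $X=\Phi'(0)$ is a generator of cost $42\nu^2c$ in $S$.*

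*Proof.* Cauchy's estimates give $\|\Phi(t)^{\pm1}-I\mp tX\|\le2e^3\nu^2|t|^2$ for $|t|\le1/(2\nu)$. Take $N=\lceil2e^3\nu^2\rceil$. The curve $\Phi(t/N)^N$ has derivative $X$ at zero. For $|t|\le1$, it and its inverse have norm at most $e^{2|t|+|t|^2}\le e^{3|t|}$. ∎

**Lemma 15.** [after Suzuki (1990); Yoshida (1990)] *Let $X$ be a generator of cost $c$ in $S$. For real $|t|\le2$, $\beta>0$ and $0<\delta<1$, some word in $S$ of length at most $C_\beta\delta^{-\beta}c$ is within $\delta$ of $e^{tX}$.*

*Proof.* Define $\Psi_1(t)=\Phi(t/2)\Phi(-t/2)^{-1}$ and
$$\Psi_{q+1}(t)=\Psi_q(yt)\,\Psi_q((1-2y)t)\,\Psi_q(yt),\qquad y=\big(2-2^{1/(2q+1)}\big)^{-1}.$$
Each curve satisfies $\Psi_q(-t)=\Psi_q(t)^{-1}$, so its logarithm near zero is odd. We claim that $\Psi_q(t)=e^{tX}+\mathcal O(t^{2q+1})$. For $q=1$ this follows from oddness. In the inductive step, the identity $2y^{2q+1}+(1-2y)^{2q+1}=0$ cancels the term of order $2q+1$, and oddness cancels the next one.

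The curve $\Psi_q$ is holomorphic and bounded on a disc, with radius and bound depending only on $q$. Cauchy's estimates give $\|\Psi_q(t)-e^{tX}\|\le C_q|t|^{2q+1}$ there. For real $t$ all the matrices are orthogonal, so $\Psi_q(t/N)^N$ is within $C_qN^{-2q}$ of $e^{tX}$ once $N\ge C_q$. Take $2q\ge1/\beta$. ∎

**Lemma 16.** [Gordon (1985)] *Let $M$ be a fixed matrix and $U$ a standard Gaussian matrix with $k$ columns. With probability at least $1-2e^{-t^2/2}$, every unit vector $y\in\mathbb R^k$ satisfies*
$$\big|\,\|MUy\|-\|M\|_F\big|\le(\sqrt k+1+t)\|M\| .$$

*Proof.* Gordon's comparison inequalities place the expectations of the minimum and maximum over $y$ within $\sqrt k\|M\|$ of $\mathbb E\|Mg\|$, where $g$ is a standard Gaussian vector. By the Gaussian Poincaré inequality, $\mathbb E\|Mg\|$ is within $\|M\|$ of $\|M\|_F$. Both extrema are $\|M\|$-Lipschitz in $U$, so Gaussian concentration applies. ∎

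**Lemma 17.** *If orthogonal projectors $P_1,\dots,P_M$ satisfy $\sum_iP_i\succeq I/M$, then $\|(I-P_M)\cdots(I-P_1)\|^2\le1-M^{-3}$.*

*Proof.* Let $z_i=(I-P_i)z_{i-1}$ and $D=\|z_0\|^2-\|z_M\|^2=\sum_i\|z_i-z_{i-1}\|^2$. Then $\|P_iz_0\|=\|P_i(z_0-z_i)\|\le\sqrt{MD}$. Summing the squares gives $\|z_0\|^2/M\le M^2D$. ∎
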